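\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of 2-Envy-Freeness in Graphical Cake Cutting
with Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In graphical cake cutting, the edges of a connected graph are divided into
connected shares, which may meet at vertices. Yuen and Suksompong proved that
for agents with identical additive valuations, a $(2+\epsilon)$-envy-free
allocation can be found in time polynomial in the instance size and
$1/\epsilon$. We give a short, self-contained proof of this theorem that yields
the optimal factor of exactly~$2$ in polynomial time. The cake is encoded as a
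tree of maximum degree three, on which the algorithm repeats a single operation:
one agent keeps a branch of her share and passes the rest towards a designated
poor agent. The analysis rests on the pigeonhole principle.
\end{abstract}

\section{Introduction}

Cake cutting asks how a divisible resource can be shared fairly among $n$
agents. When the resource is an interval, it can be split into connected pieces
so that nobody prefers another agent's piece to her own \citep{Stromquist80}.
For resources such as road networks, \citet{BeiSu21} proposed \emph{graphical
cake cutting}, in which the cake consists of the edges of a connected graph.
Here envy may be unavoidable even when all agents agree on the value of every
piece. If two agents divide a star with three equally valuable edges into
connected shares, then one of them gets at least twice as much as the other.

\citet[Theorem~9]{YuenSu24} showed that this example is essentially the worst
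one. For identical valuations, any graph, and any $\epsilon>0$, they compute an
allocation in which no share is worth more than $2+\epsilon$ times another, in
time polynomial in $n$, $1/\epsilon$, and the size of the graph. Their proof has
several layers. A splitting lemma is first applied with adaptive thresholds to
reach a factor of~$4$. Shares are then repeatedly recut along a path from a
poorest agent to a richest one. Each pass ends in one of three ways, and the
number of passes is bounded by means of a relaxed fairness invariant and a
geometric decrease in the value of the largest share. The purpose of this paper
is to give a simpler proof.

\subsection{Our Results}

Throughout, the agents have a common additive valuation, the whole cake must be
allocated, and shares must be connected but may have vertices in common. In
Section~\ref{sec:identical}, we show that an allocation with envy factor at
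most~$2$ can be computed in $O(n^2(n+m)^2)$ steps for any connected graph with
$m$ edges (Theorem~\ref{thm:main}). This implies the theorem above for every
$\epsilon>0$. It also implies the other two results of \citet{YuenSu24} on
identical valuations, namely their Theorem~8 (factor~$4$ together with optimal
approximate proportionality) and Theorem~13 (factor~$2$ on stars). We do not
treat non-identical valuations.

The idea is to encode the cake as a node-weighted tree of maximum degree three
and to root this tree in a poorest agent's share. Removing the highest node of
any other share leaves at most two \emph{branches}. If no branch is worth more
than the poorest share, then the factor~$2$ follows at once. Otherwise, the owner
of a heaviest branch keeps that branch and passes the rest of her share upwards.
The pigeonhole principle shows that what she keeps is worth at least the max-min
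value of the tree, and this makes the process stop quickly. The algorithm may
start from any partition, and it needs no splitting subroutine, thresholds, or
accuracy parameter.

\subsection{Further Related Work}

The closest earlier work concerns partitions of indivisible edges into $n$
connected parts. For unweighted trees, \citet{WuWaKu07} bounded the ratio between
the largest and smallest parts by~$3$, and \citet{ChuWuWa10} improved the bound
to~$2$; the path-balancing method of \citet{YuenSu24} builds on the latter paper.
\citet{ChuWuCh13} obtained the ratio~$2$ in linear time for connected weighted
graphs in which no edge carries more than a $1/(2n)$ fraction of the total
weight.\footnote{We take this statement from \citet{BorndorferCaIs21}. We have not
been able to consult the full proof of \citet{ChuWuCh13}, and so do not compare
it with ours in detail.} After the edges of a cake are subdivided, their result
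already gives an envy factor of exactly~$2$, with a better running time than
ours. Our contribution is therefore the proof rather than the constant. We use
none of these results. In fact, our argument also establishes the bound of
\citet{ChuWuCh13}, with polynomial instead of linear running time.

Three ingredients of the proof have precedents. Moving a cut down a rooted tree so
that the part below it is as heavy as possible is the shifting rule of
\citet{PerlSc81} for max-min tree partitioning. Fixing a worst-off agent and
moving items towards her is how \citet{BiloCaFl22} obtain envy-freeness up to one
item on a path with identical valuations. Spanning trees with at most two
children per node were used by \citet{BorndorferCaIs21} to approximate the
max-min and min-max edge-partition objectives separately. The observation here is
that on a suitable tree, shifting towards a poorest agent controls both extremes
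at once.

\section{Preliminaries}

The cake is a finite connected graph $G$ with $m$ edges, each a copy of $[0,1]$.
An \emph{interval} is a closed segment of an edge, and a \emph{share} is a
connected union of finitely many intervals. An \emph{allocation} to $n\ge 2$
agents is a list $(A_1,\dots,A_n)$ of shares that cover $G$, any two of which
have only finitely many points in common.

All agents have the same nonnegative valuation $\mu$, with $\mu(G)=1$. It is
\emph{additive} over intervals that overlap in only finitely many points, and
\emph{divisible}: any prescribed fraction of the value of an interval can be cut
off from one end. As in the model of \citet{RobertsonWe98}, an \textsc{Eval}
query returns the value of an interval and a \textsc{Cut} query returns such a
cut point. Each query, arithmetic operation, and comparison counts as one step.
An allocation is \emph{$\alpha$-EF} if $\mu(A_j)\le\alpha\,\mu(A_i)$ for all
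agents $i,j$.

We will also work with a tree $T$ having nonnegative node weights $w$. To
distinguish $T$ from the cake, we call its vertices \emph{nodes}. We write $|T|$
for their number and $w(P)$ for the total weight of a set $P$ of nodes. A
\emph{partition} of $T$ is a list $(P_1,\dots,P_n)$ of nonempty, connected,
pairwise disjoint sets of nodes, called \emph{parts}, that cover all nodes.

\section{Identical Valuations} \label{sec:identical}

We first turn the cake into a tree, and then balance a partition of this tree.

\subsection{Reduction to a Tree}

The reduction uses the standard device of replacing a vertex by a path.

\begin{lem} \label{lem:tree}
In $O(n+m)$ steps, one can construct a tree $T$ with $O(n+m)$ nodes and
nonnegative node weights $w$ summing to~$1$ such that:
\begin{enumerate}[(i)]
\item every node has degree at most~$3$, and every node of positive weight has
degree at most~$2$ and weight at most $1/(2n)$;
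\item every partition $(P_1,\dots,P_n)$ of $T$ into parts of positive weight
yields an allocation $(A_1,\dots,A_n)$ of $G$ with $\mu(A_i)=w(P_i)$ for all~$i$.
\end{enumerate}
\end{lem}

\begin{proof}
From each edge, cut off intervals of value $1/(2n)$ until the remainder is worth
at most $1/(2n)$. This divides $G$ into at most $m+2n$ intervals. Represent each
of these intervals $I=[x,y]$ by its own path on three nodes: a \emph{middle node}
of weight $\mu(I)$ between two \emph{end nodes} of weight~$0$, labeled $x$
and~$y$. For each label, link all end nodes with that label into a path, in any
order. The resulting graph is connected because $G$ is, and it satisfies~(i). Let
$T$ be any spanning tree of it; then $T$ satisfies~(i) too.

For~(ii), let $A_i$ be the union of the intervals whose middle nodes lie in
$P_i$. Each interval goes to exactly one agent, and $\mu(A_i)=w(P_i)>0$. Along any
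path in $P_i$, the end nodes between two successive middle nodes all have the same
label, so the two corresponding intervals meet. Hence $A_i$ is connected.
\end{proof}

\subsection{\texorpdfstring{$2$}{2}-EF}

We now describe the algorithm \textsc{Shift} (Algorithm~\ref{alg:shift}). It
starts from any partition of $T$; one exists because $|T|\ge 2n$ by
Lemma~\ref{lem:tree}(i). It then works in \emph{rounds}. At the start of a round,
an agent $i$ with a lightest part becomes the \emph{leader}, and $T$ is rooted at
a node of $P_i$. The leader and the root stay fixed for the whole round.

The \emph{top} of a part is its node closest to the root. For $j\ne i$, the
\emph{branches} of $P_j$ are the components that remain when its top is removed
from $P_j$. The leader's part has no branches. As long as some branch is heavier
than the leader's current part, we perform a \emph{shift}: the owner of a heaviest
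branch, called the \emph{donor}, keeps only that branch and gives the rest of her
part to the agent directly above her. The algorithm stops if the leader's part is
still a lightest one when the round ends.

\begin{algorithm}[ht]
\caption{\textsc{Shift}$(T,w,n)$.} \label{alg:shift}
\begin{algorithmic}[1]
\STATE $(P_1,\dots,P_n)\leftarrow$ the components left by deleting any $n-1$
edges of $T$
\REPEAT
  \STATE $i\leftarrow$ an agent with a lightest part; root $T$ at any node of $P_i$
  \WHILE{some branch is heavier than $P_i$}
    \STATE $B\leftarrow$ a heaviest branch overall; \ $j\leftarrow$ its owner
    \STATE $k\leftarrow$ the owner of the parent of the top of $P_j$
    \STATE $P_k\leftarrow P_k\cup(P_j\setminus B)$; \ $P_j\leftarrow B$
  \ENDWHILE
\UNTIL{$P_i$ is a lightest part}
\STATE \textbf{return} $(P_1,\dots,P_n)$
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm:main}
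For any connected graph with $m$ edges and any $n\ge 2$ agents with identical
valuations, a $2$-EF allocation can be computed in $O(n^2(n+m)^2)$ steps.
\end{thm}

We begin the proof by examining a single round.

\begin{lem} \label{lem:round}
A shift turns a partition into a partition, and each round has at most $n|T|$
shifts.
\end{lem}

\begin{proof}
Let $u$ be the top of the donor's part $P_j$. The set $B$ is nonempty and
connected. The set $P_j\setminus B$ consists of $u$ and any other branches of
$P_j$, so it is connected, and it is joined to $P_k$ by the edge from $u$ to its
parent. Thus we again have a partition. The top of $P_j$ moves from $u$ to a child
of $u$. No other top moves, since the nodes added to $P_k$ lie below a node of
$P_k$. Each of the $n$ tops can move down at most $|T|$ times in a round.
\end{proof}

To bound the number of rounds, define the \emph{max-min value}
\[
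\tau=\max_{(Q_1,\dots,Q_n)}\ \min_{1\le \ell\le n} w(Q_\ell),
\]
where the maximum is over all partitions of $T$. This number does not depend on
the root, and it appears only in the analysis.

\begin{lem} \label{lem:pigeonhole}
At any time during a round, the leader's part or some branch has weight at
least~$\tau$.
\end{lem}

\begin{proof}
Delete from $T$ the tops of the $n-1$ parts other than the leader's. This removes
the lower endpoint of every edge between two different parts, so the remaining
components are precisely the leader's part and the branches. In a partition
attaining $\tau$, one of the $n$ parts avoids all $n-1$ deleted nodes. That part
is connected and weighs at least $\tau$, so it lies inside a single component of
weight at least~$\tau$.
\end{proof}

\begin{lem} \label{lem:twice}
No agent leads more than two rounds.
\end{lem}

\begin{proof}
A donor keeps a heaviest branch, and this branch is heavier than the leader's
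part. By Lemma~\ref{lem:pigeonhole}, it weighs at least $\tau$. Since agents lose
weight only by donating, an agent whose weight reaches $\tau$ never falls below
$\tau$ again. When a round ends, no branch is heavier than the leader's part, so
the same lemma shows that the leader has reached~$\tau$.

Now suppose that agent $i$ becomes the leader for the second time. Her part weighs
at least $\tau$ and is a lightest one, so \emph{every} part weighs at least $\tau$
from now on. Unless the algorithm stops after this round, she ends it with more
weight than some other agent, and hence with more than $\tau$. Whenever she
donates later, she keeps more than the leader's weight at that time, which is
again more than $\tau$. A lightest part always weighs at most $\tau$, so she never
leads again.
\end{proof}

With these lemmas, the theorem follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{Shift} on the tree from Lemma~\ref{lem:tree}. By
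Lemmas~\ref{lem:round} and~\ref{lem:twice}, it stops after at most $2n$ rounds and
$2n^2|T|$ shifts. One traversal of $T$ finds all tops and branch weights, so each
shift and each change of root takes $O(|T|)$ steps. This gives the stated running
time.

At termination, the leader's part $P_i$ is a lightest part and no branch is
heavier than it. Let $P_j$ be a heaviest part, and let $M=w(P_j)\ge 1/n$. We claim
that $w(P_i)\ge M/2$. This is clear if $j=i$. Otherwise, the top $u$ of $P_j$ has
a parent, and Lemma~\ref{lem:tree}(i) leaves two possibilities.
\begin{itemize}
\item If $w(u)=0$, then $P_j$ has at most two branches, of total weight $M$.
\item If $w(u)>0$, then $P_j$ has at most one branch, and
$w(P_j\setminus\{u\})\ge M-\frac{1}{2n}\ge M/2$.
\end{itemize}
In both cases some branch weighs at least $M/2$, and therefore so does $P_i$.
All parts thus have weight in $[M/2,M]$, and Lemma~\ref{lem:tree}(ii) turns them
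into a $2$-EF allocation.
\end{proof}

If the poorest agent in this allocation receives value $x$, then
$1\le x+2(n-1)x$, so every agent receives at least $1/(2n-1)$. \citet{BeiSu21}
showed that for every $n\ge2$ this guarantee cannot be improved, even on stars
with identical valuations. Consequently, neither can the factor~$2$.

\section{Conclusion and Future Work}

We have shown that for identical valuations, the optimal envy factor in graphical
cake cutting is attained by repeating one shifting operation on a tree of maximum
degree three. The analysis measures all agents against a single number~$\tau$, and
so depends on their valuations being the same. It leaves open the question of
\citet{YuenSu24} of whether a constant envy factor can be guaranteed on general
graphs when valuations differ.

\end{document}
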